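# Convergence Probability of Multipoint Equation Solvers on Random Polynomials: Universality and the Failure of the Quadratic Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Higher order equation solvers are usually selected by their dynamics on quadratic polynomials. We show that for random polynomials of large degree the relevant test equation is $se^s=0$. We treat multipoint methods with fixed nodes and a rational weight function, subject to a nondegeneracy and a sign condition. The dynamics of such a method on $se^s$ defines three areas $\sigma_0,\sigma_1,\sigma$. As the degree grows, the probability of converging to a root from a random starting point lies asymptotically between $\sigma_0/\sigma$ and $1-\sigma_1/\sigma$. When $\sigma=\sigma_0+\sigma_1$, it therefore has a limit that depends only on the method. The roots must satisfy three regularity conditions, and the starting point must avoid the zeros of their limiting Cauchy transform. The conditions hold for uniform independent roots, for Gaussian perturbations of arbitrary bounded roots, and for the Ginibre and Kostlan ensembles. An interval of members of the Kou–Li–Wang family passes the quadratic test but fails with probability bounded away from zero. Moreover, methods of order at least three that are identical on quadratics can have asymptotic convergence probabilities arbitrarily near any number in $[0,1]$.

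**Keywords:** nonlinear equation; multipoint method; random polynomial; parameter space; parabolic fixed point

## 1. Introduction

We consider the equation
$$f(z)=0, \tag{1}$$
where $f$ is a complex polynomial of degree $d$, and an iteration $z_{n+1}=T_f(z_n)$ whose starting point is not known to be near a solution. Our guiding example is the family of Kou, Li and Wang [2]:
$$T_f(z)=z-(1+b+\theta b^2)\,u,\qquad u=\frac{f(z)}{f'(z)},\qquad b=\frac34\Big(1-\frac{f'(z-\frac23u)}{f'(z)}\Big). \tag{2}$$
It has order three, and order four for $\theta=2$.

Sharma, Argyros, Parhi and Sunanda [1] obtained convergence balls for (2) and drew its parameter plane on quadratic polynomials. They recommended for general use some members that behave well there. This rule of selection, which we call the *quadratic test*, is standard; see for instance [3,4]. It is meant to identify the methods that will solve a typical equation from a typical starting point. We study that question directly.

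Much of the rigorous global theory concerns the worst case. McMullen [5] proved that no rational purely iterative method is generally convergent in degree four or more. Answering a question of Smale [6], Friedman [7] bounded the area of Newton's basins from below by $d^{-Cd^2\log d}$. Hubbard, Schleicher and Sutherland [8] found small sets of starting points from which Newton's method finds all roots. Bilarev, Aspenberg and Schleicher [9] bounded the number of iterations for suitable points of such sets when the roots are random. Sumi [10] obtained almost sure convergence by randomizing the method itself. These results do not determine the convergence probability of a given higher order method.

Theorem 1 bounds this probability from both sides, as $d\to\infty$, by quantities computed from the single function $se^s$. It applies to the admissible methods defined in Section 2 and to random roots satisfying (A1)–(A3). The bounds depend neither on the law of the roots nor on that of the starting point. They coincide if almost every orbit for $se^s$ tends to an attracting cycle or to infinity. Under the same hypotheses we obtain three consequences.

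- For all $\theta$ slightly larger than $1/4$, the method (2) converges almost everywhere on quadratics, but its failure probability in large degree stays bounded away from zero (Theorem 2).
- For the methods of Chebyshev, Halley and Newton, the convergence probability tends to one (Theorem 3).
- Among methods of order at least three that agree on quadratics with any given member of (2), the asymptotic convergence probability can be placed arbitrarily near any number in $[0,1]$ (Theorem 4).

We give no rate in $d$, and we do not evaluate the bounds for the four particular members recommended in [1].

Some ingredients have antecedents. The local picture near a root is the one behind Hanin's pairing of zeros and critical points [11]. Haruta [12] studied Newton maps of polynomials times exponentials. We regard the orbit as a particle scattered by rare small obstacles, in analogy with the low density limit of the Lorentz gas [13]. Here, however, every obstacle influences every step, and scattering does not preserve area.

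Section 2 contains the convergence theorem. Section 3 studies the dynamics on $se^s$. Section 4 verifies the hypotheses for four ensembles.

## 2. Convergence Analysis of the Class of Solvers

For an entire function $f$ and a point $z$ with $f'(z)\ne0$, put $u=u(z)=f(z)/f'(z)$ and
$$F_z(t)=1+\int_0^t\frac{f'(z+su)}{f'(z)}\,ds .$$
This equals $f(z+tu)/f(z)$ when $f(z)\neq0$. We consider methods
$$T_f(z)=z-u\,\mathcal H(F_z),$$
where $\mathcal H(F)$ is a quotient of two polynomials in finitely many values $F^{(k)}(t)$, with fixed orders $k\ge0$ and fixed nodes $t\in\mathbb C$. Such methods commute with affine changes of variable and ignore constant factors of $f$.

We call the method **admissible** if the denominator of $\mathcal H$ vanishes neither at $F=1+t$ nor at $F=e^t$, and
$$\mathcal H(1+t)=1,\qquad \operatorname{Re}c>0,\quad\text{where } c=\mathcal H(e^t).$$
The methods of Newton, Chebyshev, Halley, Traub, Ostrowski and Jarratt are admissible. For (2) we have $b=\frac34(1-F_z'(-\frac23))$, so every member with $\operatorname{Re}\theta>-10.24$ is admissible.

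The **model map** is $M=T_\varphi$ with $\varphi(w)=we^{cw}$. In the variable $s=cw$, it is the method applied to $se^s$. Explicitly,
$$M(w)=w-\frac{x\,h(x)}c,\qquad x=\frac{cw}{1+cw},\qquad h(x)=\mathcal H\big((1+(1-x)t)e^{xt}\big). \tag{3}$$
Thus $M(0)=M'(0)=0$, and $M(w)=w-1+O(1/w)$ at infinity.

Let $X_0$ consist of $-1/c$ and the points where the denominator of $\mathcal H$ vanishes. Let $X$ be $X_0$ together with the critical points of $M$. Both sets are compact and countable. Put $\gamma=\frac12\operatorname{Re}c$. Fix $R_0$ such that $X\subset\{|w|<R_0-1\}$ and, for $|w|\ge R_0$,
$$|M(w)-w+1|\le\tfrac1{10},\qquad |M'(w)-1|\le\tfrac1{10},\qquad \operatorname{Re}\big(c(M(w)-w)\big)\le-\tfrac32\gamma .$$

We use the repelling Fatou coordinate at infinity [14, §10], [15]. There is a univalent map $\psi:\{\operatorname{Re}\zeta>0\}\to\{|w|>R_0\}$ such that
$$M(\psi(\zeta+1))=\psi(\zeta),\qquad \psi'(\zeta)\to1\ \text{ as }\zeta\to\infty .$$
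Every infinite backward orbit in $\{|w|\ge R_0\}$ eventually has the form $\psi(\zeta+n)$. For $\zeta\in\mathbb C$, the **incoming orbit** of $\zeta$ is $w_n=\psi(\zeta-n)$ for very negative $n$, continued by $M$ as long as it avoids $X_0$. Define:

- $\Sigma_0$, the set of $\zeta$ whose incoming orbit converges to $0$;
- $\Sigma_1$, the set of $\zeta$ whose incoming orbit converges to another attracting cycle;
- $\Sigma$, the set of $\zeta$ whose incoming orbit meets $X$ or does not tend to $\infty$ as $n\to+\infty$.

These sets are $1$-periodic. The first two are open and the third is closed. Let $\sigma_0,\sigma_1,\sigma$ be their areas in the strip $S=\{0\le\operatorname{Re}\zeta\le1\}$. They depend only on the method, since $\psi$ is unique up to translation of $\zeta$.

**Lemma 1.** *(i) The set $\Sigma$ lies in a horizontal strip. For every periodic open set $O\supset\Sigma$ there is $C_O$ such that the incoming orbit of each $\zeta\notin O$ satisfies*
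$$\operatorname{dist}(w_n,X)\ge\frac1{C_O}\quad(n\in\mathbb Z),\qquad \sum_n|w_n|^{-3}\le\frac{C_O}{1+(\operatorname{Im}\zeta)^2}.$$
*(ii) The basin of every attracting cycle of $M$ contains an incoming orbit. Hence $0<\sigma_0\le\sigma<\infty$, and $\sigma_1>0$ exactly when $M$ has an attracting cycle other than $0$.*

**Proof.** (i) Let $1\le\operatorname{Re}\zeta\le2$, and let $y=\operatorname{Im}\zeta$ have large modulus. Then $w_0=\mathrm iy+o(|y|)$. Induction gives $|w_n-w_0+n|\le|n|/10$ and $|w_n|\ge(|y|+|n|)/2$ for all $n$. This settles large $|y|$. The remaining points outside $O$ form a compact set modulo $1$. Their orbits avoid $X$ and enter $\{\operatorname{Re}w<-R_0\}$, so the bounds hold locally uniformly.

(ii) A point of large modulus either tends to $\infty$ (if $\operatorname{Re}w\le0$) or lies on an incoming orbit (if $\operatorname{Re}w\geq0$). If the assertion failed, a neighborhood $V$ of $\infty$ would miss the basin. Let $w_*$ belong to the cycle. The functions $1/(M^n-w_*)$ would be uniformly bounded on $V$, off closed countable sets, which are removable. But they equal $w^{-1}+(n+w_*)w^{-2}+\cdots$, contradicting Cauchy's estimates. □

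Now let $f(z)=\prod_{j=1}^d(z-\xi_j)$, where $\xi=(\xi_1,\dots,\xi_d)$ is a random vector for each $d$. We assume the following.

**(A1)** The measures $\frac1d\sum_j\delta_{\xi_j}$ converge weakly in probability to a fixed probability measure $\mu$ with bounded density and $\int\log(1+|z|)\,d\mu<\infty$.

**(A2)** There is $C$ such that $\mathbb E\,\#\{(i,j):i\ne j,\ |\xi_i-\xi_j|\le r\}\le Cd^2r^2$ for all $d$ and $r>0$.

**(A3)** For every $v\in\mathbb C$, $\ \frac1d\sum_j \mathrm{TV}(\xi,\ \xi+ve_j/d)\to0$. Here $\mathrm{TV}$ is the total variation distance between the laws, and $e_j$ is the $j$-th coordinate vector.

Put
$$G(z)=\int\frac{d\mu(\xi)}{z-\xi},\qquad U(z)=\int\log|z-\xi|\,d\mu(\xi).$$
Because $\mu$ has bounded density, $G$ is bounded, vanishes at infinity, and has modulus of continuity $O(r\log(1/r))$. Also $dU=\operatorname{Re}(G\,dz)$, and $U\to\infty$ at infinity.

**Theorem 1.** *Consider an admissible method and assume (A1)–(A3). Let $z_0$ be independent of $\xi$, with a fixed absolutely continuous law $\nu$ such that $\nu\{G=0\}=0$. Let $p_0(d)$ be the probability that the iterates converge to a root. Let $p_1(d)$ be the probability that they converge to an attracting cycle containing no root. Then*
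$$\liminf_{d\to\infty}p_0(d)\ge\frac{\sigma_0}\sigma>0,\qquad \liminf_{d\to\infty}p_1(d)\ge\frac{\sigma_1}\sigma .$$
*In particular $\limsup p_0(d)\le1-\sigma_1/\sigma$. If $\sigma=\sigma_0+\sigma_1$, then*
$$\lim_{d\to\infty}p_0(d)=\frac{\sigma_0}{\sigma_0+\sigma_1}.$$

**Proof.** We shall show that orbits arrive at the roots with a parameter $\zeta$ distributed as a constant $\Phi$ times area, and that $\Phi\sigma\ge1$. By approximation in total variation, we may assume that $\nu$ has bounded density and compact support in $\{G\neq0\}$. It suffices to prove the bounds along some subsequence of any given sequence of degrees. Write $T=T_f$.

Let $\Delta$ be the bounded Lipschitz distance between $\frac1d\sum\delta_{\xi_j}$ and $\mu$. Choose $\eta_d\to0$ with $\eta_d\ge1/d$ and $\mathbb P(\Delta\le\eta_d)\to1$. Where $G(z)\neq0$, define
$$q(z)=\frac c{d\,G(z)},\qquad w^j(z)=\frac{z-\xi_j}{q(z)} .$$
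Let $a(z)$ be $w^j(z)$ for a root nearest to $z$, and write
$$\kappa(z)^2=\sum_j|w^j(z)|^{-2}=|a(z)|^{-2}+\kappa_*(z)^2 .$$
Given $\Lambda=(K,\ell,\lambda)\in\mathbb N^3$, call $z$ **tame** if:

- **(T1)** $|G(z)|\ge1/\ell$;
- **(T2)** $\Delta\le\lambda\eta_d$, and for $2\le i\le d$ the distance $r_i$ from $z$ to the $i$-th nearest root is at least $\lambda^{-1}(i/d)^{4/5}$;
- **(T3)** $\operatorname{dist}(a(z),X)\ge1/K$.

An orbit segment $z_0,\dots,z_n$ is **regular** if its points are tame and $\sum_{i\le n}\kappa(z_i)^3\le K$. Let $\tau$ be the first $n$ for which this fails. It is nondecreasing in each parameter.

Throughout, $d$ is taken large after all other parameters are fixed. Deterministic error terms are uniform in $\xi$ and $z_0$. **Constants written $C_K$ do not depend on $\ell$ or $\lambda$.**

*Step 1: the local model.* Suppose $z$ satisfies (T1) and (T2), and write $q=q(z)$, $a=a(z)$. Summing the bounds in (T2) gives
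$$\kappa_*(z)\le C_\Lambda d^{-1/5},\qquad \frac1d\sum_{i\ge2,\ r_i\le r}\frac1{r_i}\le C_\Lambda r^{1/4}. \tag{4}$$
Replace the kernel $1/x$ by the bounded Lipschitz kernel $\bar x/\max(|x|,r)^2$, use $\Delta\to0$, and then let $r\to0$. This shows that $\frac1d\sum'(z-\xi_j)^{-1}=G(z)+o(1)$, where the prime omits the nearest root. Expanding $\sum'\log(1+t/w^j(z))$, we obtain for bounded $t$
$$f(z+qt)=\text{const}\cdot(a+t)\,e^{ct}\,(1+o(1)).$$
Up to constant factors, the functions $(a+t)e^{ct}$ and $e^{ct}$ form a compact family. Therefore
$$\frac{T(z+qt)-z}q=M(a+t)-a+o(1), \tag{5}$$
uniformly when $t$ is bounded and $a+t$ is bounded away from $X_0$.

In particular, at a tame point $T$ is defined, the left side of (5) is bounded by $C_K$ for $|t|\le1/(2K)$, and
$$|T'(z)|\ge C_K^{-1},\qquad C_K^{-1}\le|u(z)/q(z)|\le C_K. \tag{6}$$
The last bound follows from $u/q=a/(1+ca)+o(1)$. Over distances $O(1/d)$ the function $q$ changes by a factor $1+o(1)$. So if $z_n$ is tame and $w^j(z_n)$ is bounded, then $w^j(z_{n+1})=M(w^j(z_n))+o(1)$.

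At a tame point we also have $U(Tz)-U(z)=\operatorname{Re}(c(M(a)-a))/d+o(1/d)$. A regular segment has at most $KR_0^3$ points with $|a|<R_0$. Hence
$$U(z_n)\le U(z_m)-\frac{\gamma(n-m)}d+\frac{C_K}d\qquad(m\le n\le\tau). \tag{7}$$
Thus $\tau\le Cd$, and $z_0,\dots,z_\tau$ lie in a compact set $Y$, with $C$ and $Y$ independent of $\Lambda$.

*Step 2: distortion far from the roots.* There is $\kappa_0>0$ such that at a tame point with $\kappa=\kappa(z)\le\kappa_0$,
$$T'(z')\,\frac{u(z)}{u(Tz)}=1+O(\kappa^3)\qquad\text{for }|z'-z|\le|u(z)|. \tag{8}$$
The constants depend only on the method.

Indeed, $u(z)/q(z)$ is then close to $1/c$. Normalize so that $z=0$ and $u(0)=1$. Then $\sum|\xi_j|^{-2}=O(\kappa^2)$. On a large fixed disc, with $p=\sum\xi_j^{-2}$,
$$\log f(t)=\text{const}+t-\tfrac12pt^2+O(\kappa^3).$$
It follows that $u(t)=1+pt+O(\kappa^3)$ and $F_t(s)=\exp(s-\frac12ps^2+O(\kappa^3))$. So
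$$T(t)=t-c'(1+pt)+O(\kappa^3),$$
where $c'=\mathcal H(e^{s-ps^2/2})$ does not depend on $t$. Both $T'(t)$ and $u(T(0))$ therefore equal $1-c'p+O(\kappa^3)$, which proves (8).

*Step 3: an occupation bound.* For every fixed $\xi$ and every Borel set $B$, we claim that
$$\sum_n\nu\{z_0:\ n<\tau,\ z_n\in B\}\le C_K\,d\int_B|G|^2 . \tag{9}$$
Along a regular segment, use (8) where $\kappa\le\kappa_0$, and use (6) at the at most $K\kappa_0^{-3}$ other points. The product telescopes to
$$|(T^n)'(z_0)|\ge C_K^{-1}\,|G(z_0)/G(z_n)| .$$

Next, at most $C_K$ regular segments of a given length end at a given point. By (5) and (6), the tame preimages of a tame point $y$ lie in the disc $|z-y|\le C_K|q(y)|$ and are $|q(y)|/C_K$-separated. So there are at most $C_K$ of them. If $|a(y)|$ exceeds a suitable $C_K'$, then (5) gives $|T'-1|<1/2$ on that disc, and there is at most one. A regular segment has at most $K(C_K')^3$ points with $|a|\le C_K'$. Thus every path in the tree of regular backward segments has boundedly many branchings, each of bounded degree.

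Changing variables now bounds each term of (9) by $C_K\int_B|G|^2$. Since $\tau\le Cd$, the claim follows.

*Step 4: the measure of arrivals.* Let $\phi\ge0$ be continuous with compact support. For a large integer $L$, define $\phi_L(\psi(\zeta))=\phi(\zeta-L)$, and $\phi_L=0$ off the image of $\psi$. Put
$$N_j(\phi)=\sum_{n<\tau}\phi_L(w^j(z_n)),\qquad N(\phi)=\sum_jN_j(\phi).$$
The support of $\phi_L$ has diameter bounded independently of $L$. So the points counted by $N_j$ lie in a disc of radius $C/d$, and (9) gives
$$\int N_j(\phi)\,d\nu\le C/d, \tag{10}$$
with $C=C(\Lambda,\phi)$ independent of $L$. After diagonal extraction in $d$ and then in $L$, the limits
$$m_\Lambda(\phi)=\lim_L\lim_d\mathbb EN(\phi)$$
exist for all $\Lambda$ and $\phi$. They define Radon measures that increase with $\Lambda$. Let $m(\phi)=\sup_\Lambda m_\Lambda(\phi)\in[0,\infty]$.

*Step 5: $m$ is translation invariant.* Fix $\Lambda$, $\phi$ and $v\in\mathbb C$. Suppose that $n<\tau$ and $w^j(z_n)\in\operatorname{supp}\phi_L$. Move $\xi_j$ to $\xi_j+v/d$, keep $z_0$, and mark the new objects by tildes. We first show that the orbit barely changes up to time $n$.

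Since $\psi(\zeta+L)=L+o(L)$, we have $U(z_n)-U(\xi_j)\ge\gamma L/d$ for large $L$. By (7) and the Lipschitz continuity of $U$,
$$D_i:=d\,|z_i-\xi_j|\ge(L+n-i)/C\qquad(i\le n).$$
Within distance $O(1/d)$ of $z_i$, the quotient $\tilde f/f=1-v/(d(z-\xi_j))$ is a constant times $1+O(D_i^{-2})$. On the disc $|z-z_i|\le|q(z_i)|/(2K)$, the denominators of the rescaled method are bounded away from zero by Step 1. Hence $|\tilde T-T|\le C/(dD_i^2)$ there.

Put $\delta_i=|\tilde z_i-z_i|/|u(z_i)|$. As long as $\delta_i$ is below a small constant depending on $K$, (5), (6) and (8) give
$$\delta_{i+1}\le\big(1+C_K\kappa(z_i)^3\big)\delta_i+CD_i^{-2}\qquad(i<n).$$
Since $\delta_0=0$, $\sum\kappa(z_i)^3\le K$ and $\sum D_i^{-2}\le C/L$, induction yields $\delta_i\le C/L$ for $i\le n$.

For $k\ne j$ we get $\tilde w^k(\tilde z_i)=(1+o(1))w^k(z_i)+O(1/L)$. The number $w^j(z_i)$ is large and has a small relative change. Distances to roots change by $O(1/d)$, and $\Delta$ changes by at most $2/d$. Hence the new segment is regular for $\Lambda'=(8K,2\ell,3\lambda)$. Moreover,
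$$\tilde w^j(\tilde z_n)=w^j(z_n)-vG(\xi_j)/c+O(1/L)+o(1). \tag{11}$$

Now fix $\beta\in\mathbb C$ and $\varepsilon>0$. Choose finitely many continuous, compactly supported functions $\chi_k\ge0$ and numbers $v_k$ such that $\sum\chi_k\le1$, with equality on $\{|G|\ge1/(2\ell)\}$, and $|\beta+v_kG/c|\le\varepsilon$ on $\operatorname{supp}\chi_k$.

Let $\phi^\beta=\phi(\cdot-\beta)$, let $\omega$ be the modulus of continuity of $\phi$, and let $\phi^*$ be a test function equal to $1$ on $\operatorname{supp}\phi$. Apply (11) with $v=v_k$. Since $\psi'\to1$, for large $L$
$$\chi_k(\xi_j)N_j(\phi)\le\chi_k(\xi_j)\big(\tilde N_j(\phi^\beta)+\omega(2\varepsilon)N_j(\phi^*)\big),$$
where $\tilde N_j$ uses the parameters $\Lambda'$.

Take expectations. In the first term on the right, $\chi_k(\xi_j)=\chi_k(\tilde\xi_j)+o(1)$. By (10), replacing $\tilde\xi$ by $\xi$ in that term then costs at most $(C/d)\,\mathrm{TV}(\xi,\tilde\xi)$. By (A3), these costs sum over $j$ to $o(1)$. Summing over $j$ and $k$ gives
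$$m_\Lambda(\phi)\le m_{\Lambda'}(\phi^\beta)+\omega(2\varepsilon)\,m_\Lambda(\phi^*).$$
Thus $m(\phi)\le m(\phi^\beta)$, and equality follows on replacing $\beta$ by $-\beta$.

*Step 6: capture.* Let $i\in\{0,1\}$, and let $0\le\phi\le1$ be supported in $\Sigma_i\cap\operatorname{int}S$. Suppose that $n<\tau$ and $w^j(z_n)\in\operatorname{supp}\phi_L$. This support is a compact subset of finitely many attracting basins of $M$. By (5), in the coordinate $(z-\xi_j)/q(z_n)$ the map $T$ tends to $M$ locally uniformly off $X_0$. So for large $d$ the orbit converges to $\xi_j$ if $i=0$. If $i=1$, it converges to an attracting cycle that lies within $O(1/d)$ of $\xi_j$ and contains no root.

By (T2), this can happen for only one $j$. It also happens for only one $n$. Indeed, (7) bounds the difference of two such times $n<n'$ independently of $L$. For large $L$ their $\zeta$-coordinates would differ by $n'-n+o(1)$, whereas $\operatorname{supp}\phi$ has width less than $1$.

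Hence $\mathbb EN(\phi)\le p_i(d)$. Since $\Sigma_0$ is open and nonempty, translation invariance shows that $m$ is locally finite. Therefore $m$ is a finite constant $\Phi$ times area, and
$$\liminf p_i(d)\ge\Phi\,\sigma_i\qquad(i=0,1). \tag{12}$$

*Step 7: $\Phi\sigma\ge1$.* Fix $\varepsilon>0$. Choose a test function $\phi_1$ and a periodic open set $O\supset\Sigma$ such that $\int\phi_1\le\sigma+\varepsilon$ and $\phi_1>1$ on $O\cap S$. Fix
$$K\ge\max(8,\ 2C_O,\ 28\,\Phi C_O/\varepsilon).$$
With probability $1-o(1)$, we have $\Delta\le\eta_d$ and $z_0$ is at distance at least $d^{-3/4}$ from every root. We assume this, and discard four further events, each of limiting probability at most $\varepsilon$.

(a) *The point $z_\tau$ violates (T1).* Take $\ell=2^k$ so large that $|G|>2/\ell$ on $\operatorname{supp}\nu$, and put $B_\ell=\{z\in Y:1/\ell\le|G|\le2/\ell\}$. To pass from $|G|>2/\ell$ to $|G|<1/\ell$, the orbit must travel at least $1/(C\ell\log\ell)$, in steps of length at most $C_K\ell/d$. So it spends at least $d/(C_K\ell^2\log\ell)$ steps in $B_\ell$ before $\tau$.

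By (9) and Markov's inequality, this has probability at most $C_K\operatorname{area}(B_\ell)\log\ell$. Since $\sum_k\operatorname{area}(B_{2^k})<\infty$, we have $\liminf_k k\operatorname{area}(B_{2^k})=0$. We fix $\ell$ so that the probability is at most $\varepsilon$.

(b) *The point $z_\tau$ violates (T2).* Call a dyadic square of side $r\in[\lambda^{-1}d^{-4/5},2/\lambda]$ *crowded* if, together with its eight neighbors, it contains at least $\max(2,d(\lambda r/2)^{5/4})$ roots. A point violating the distance condition in (T2) lies in a crowded square.

Counting pairs by (A2), the expected number of crowded squares of side $r$ is at most $C\lambda^{-5/2}r^{-1/2}$. So the expected sum of all their sides is at most $C\lambda^{-3}$. If $z_\tau$ lies in such a square, then either $z_0$ does, or some $z_n$ with $n<\tau$ is within $C_K\ell/d$ of its boundary. By (9), the probability is at most $C_K\ell\lambda^{-3}$. We fix $\lambda$ accordingly.

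(c) *The sum*
$$Z=\sum_{n<\tau}\Big(|a(z_n)|^{-3}\mathbf 1_{\{|a(z_n)|>R\}}+\kappa_*(z_n)^3\Big)$$
*exceeds $1$.* By (4) and (9),
$$\mathbb EZ\le C_\Lambda d^2\Big(\int_{|x|>R/(Cd)}(d|x|)^{-3}+d^{-1/5}\sup_{y}\int_{x\in Y-y,\ |x|>1/d}(d|x|)^{-2}\Big)\le\frac{C_\Lambda}R+o(1).$$
We fix $R>R_0$ accordingly.

(d) *The count $N(\phi_2)$ exceeds $K/4$.* Here $\phi_2$ is a test function with $\int\phi_2\le7C_O$ such that $\phi_2(\zeta)\ge2C_O/(1+(\operatorname{Im}\zeta)^2)$ for all $\zeta\in S$ whose incoming orbit meets $\{|w|\le R\}$. These $\zeta$ form a bounded set by Lemma 1. The limiting probability is at most $28\,\Phi C_O/K\le\varepsilon$.

Take $L$ so large that $|\psi|>R$ on $\{\operatorname{Re}\zeta\ge L\}$. We show that $N(\phi_1)\ge1$ outside the discarded events, for large $d$. Suppose instead that $N(\phi_1)<1$. Let $I_j=\{n\le\tau:|w^j(z_n)|\le R\}$. We claim that, for every $j$,
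$$\operatorname{dist}(w^j(z_n),X)\ge\frac1K\quad(n\in I_j),\qquad\sum_{n\in I_j}|w^j(z_n)|^{-3}\le N_j(\phi_2). \tag{13}$$

If not, take counterexamples with $d\to\infty$, and let $n_0=\min I_j$. The steps have length $O(1/d)$ and $|z_0-\xi_j|\geq d^{-3/4}$, so $n_0\to\infty$. Along a subsequence, $w^j(z_{n_0-k})$ converges for every fixed $k\geq0$. By Step 1, the limits form a backward orbit of $M$, of modulus at least $R$ for $k\ge1$. So they lie on the incoming orbit of some $\zeta\in S$. By the choice of $L$, the point $\psi(\zeta+L)$ is the limit for some $k\ge1$. Hence
$$N_j(\phi_i)\ge\phi_i(\zeta)-o(1)\qquad(i=1,2).$$
In particular $\phi_1(\zeta)\le1$, so $\zeta\notin O$. By (7), all elements of $I_j$ are within a bounded distance of $n_0$. During this bounded time, $w^j(z_n)$ converges to the incoming orbit of $\zeta$. Lemma 1(i) now gives both inequalities in (13) with room to spare. This contradiction proves the claim.

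By (13) and the exclusion of (a) and (b), the point $z_\tau$ is tame. Also $\kappa^3\le2(|a|^{-3}+\kappa_*^3)$, so
$$\sum_{n\le\tau}\kappa(z_n)^3\le2\big(N(\phi_2)+Z+1\big)\le K/2+4\le K.$$
This contradicts the definition of $\tau$.

We conclude that $1-4\varepsilon\le m(\phi_1)\le\Phi(\sigma+\varepsilon)$. Hence $\Phi\sigma\ge1$, and (12) proves the theorem. □

**Remark.** The sign condition cannot simply be dropped. If the roots lie in the unit disc and $|z|\ge\rho$, with $\rho$ large, then $T(z)=z\big(1-(c+O(1/\rho)+o(1))/d\big)$. If $\operatorname{Re}c<0$, all such starting points move outward forever once $d$ is large.

## 3. Complex Dynamics of the Model Map

In this section, statements about $p_0(d)$ and $p_1(d)$ are made under the hypotheses of Theorem 1 on $\xi$ and $z_0$.

We use the following known fact [14,16]. Let a rational map of degree at least two have a nonempty Fatou set, and let every critical point in its Julia set be preperiodic. Then its Julia set has area zero. Its Fatou set consists of attracting and parabolic basins, each of which contains a critical point.

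### 3.1. Strange Fixed Points Missed by the Quadratic Test

**Theorem 2.** *There is $\theta_1>1/4$ such that for $1/4<\theta<\theta_1$ the method (2) has the following properties.*

1. *On every quadratic polynomial with distinct roots, it converges to a root from an open set of full measure.*
2. *On random polynomials, $\ 0<\liminf p_0(d)\le\limsup p_0(d)<1$.*

**Proof.** 1. It suffices to treat $z^2-1$. With $y=1-z^{-2}$ we have $b=y/4$, and the iteration is
$$Q(z)=z\Big(1-\frac y2-\frac{y^2}8-\frac{\theta y^3}{32}\Big),\qquad Q'(z)=\frac{y^2(12-6\theta+5\theta y)}{32}.$$
Let $1/4<\theta\le2$. Then $1+b+\theta b^2>0$ for real $b$, and $Q'>0$ on $(1,\infty)$. So $Q(z)>z$ on $(0,1)$ and $1<Q(z)<z$ on $(1,\infty)$. Thus all positive points converge to $1$, and by symmetry all negative points converge to $-1$.

The critical points with $y=6(\theta-2)/(5\theta)$ are real and nonzero, so they converge to roots. The remaining free critical point is the pole $0$. It maps to the fixed point $\infty$, whose multiplier is $32/(12-\theta)>1$. The fact above gives the assertion.

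2. By Theorem 1 and Lemma 1(ii), it suffices to find a nonzero attracting fixed point for $se^s$. With $x=s/(1+s)$, the iteration is $s\mapsto s-x(1+b+\theta b^2)$, where
$$b(x)=\tfrac34(1-r(x)),\qquad r(x)=\big(1-\tfrac23x+\tfrac23x^2\big)e^{-2x/3}.$$
A zero $x\ne1$ of $1+b+\theta b^2$ gives a nonzero fixed point with multiplier
$$1-(1+2\theta b)\,k(x),\qquad k(x)=x(1-x)^2b'(x).$$

The function $r$ has only two zeros. By Picard's theorem, the equation $r=11/3$, that is $b=-2$, therefore has infinitely many solutions. Along them $\operatorname{Re}x=O(\log|x|)$ and $k(x)\sim\frac{11}6x^3$, so $k(x)$ is eventually not real. By conjugation symmetry there is a solution $x_0$ with $\operatorname{Im}k(x_0)<0$.

Let $\theta=(1+\varepsilon^2)/4$, with $\varepsilon>0$ small. The number $(-1+\mathrm i\varepsilon)/(2\theta)=-2+O(\varepsilon)$ is a zero of $1+b+\theta b^2$. Since $b'(x_0)\ne0$, the function $b$ takes this value at a point $x_0+O(\varepsilon)$. The multiplier there is $1-\mathrm i\varepsilon k(x_0)+O(\varepsilon^2)$. Its modulus is $1+\varepsilon\operatorname{Im}k(x_0)+O(\varepsilon^2)<1$. □

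### 3.2. Critical Points and the Range of the Convergence Probability

**Theorem 3.** *Suppose that the model map of an admissible method is rational, and that each critical orbit tends to an attracting cycle, tends to $\infty$, or lands on $\infty$. Then $p_0(d)\to\sigma_0/(\sigma_0+\sigma_1)$, provided the attracting cycles avoid $X_0$. For the methods of Chebyshev, Halley and Newton, the limit is $1$.*

**Proof.** By the fact above, almost every point tends to an attracting cycle or to $\infty$. Hence $\sigma=\sigma_0+\sigma_1$. On $se^s$ the three methods are
$$\frac{s^3(2s+3)}{2(s+1)^3},\qquad\frac{s^3}{s^2+2s+2},\qquad\frac{s^2}{s+1}.$$
Apart from $0$ and the triple pole of the first map, their critical points are the zeros of $2s^2+8s+9$, $\ s^2+4s+6$ and $s+2$, respectively. In each case this is one conjugate pair or a single point. The parabolic basin of $\infty$ contains a critical point and is symmetric under conjugation, so it contains all of these. Thus $\sigma_1=0$. □

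**Theorem 4.** *Let $\theta\in\mathbb C$. Consider the admissible methods of order at least three that give the same rational map as (2) on every quadratic polynomial. One of them has $p_0(d)\to1$. For any $p\in[0,1]$ and $\varepsilon>0$, one of them has $|p_0(d)-p|<\varepsilon$ for all large $d$.*

**Proof.** Put $A_k=F^{(k)}(0)$, so that $A_k=u^{k-1}f^{(k)}/f'$ for $F=F_z$. Consider
$$\mathcal H=1+\tfrac12A_2+\tfrac14\theta A_2^2+A_3W, \tag{14}$$
where $W$ is rational in finitely many $A_k$, with denominator nonzero at $1+t$ and at $e^t$. On quadratics $A_3=0$ and $b=A_2/2$, so (14) agrees with (2). Near a simple root, its step differs from Chebyshev's by $O(u^3)$, so its order is at least three.

We first show that (14) realizes in (3) every rational function $h$ with
$$h(x)=1+x+O(x^2),\qquad \operatorname{Re}h(1)>0,\qquad h'(1)=0. \tag{15}$$
On the model, $A_k=kx^{k-1}-(k-1)x^k$, with derivative $k(k-1)x^{k-2}(1-x)$. So $1,A_2,A_3,\dots$ span the polynomials whose derivative vanishes at $1$. The required restriction of $W$ is
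$$\frac{h-1-\frac12A_2-\frac14\theta A_2^2}{x^2(3-2x)}.$$
It is finite at $0$ and $1$, and its derivative vanishes at $1$. Write it in lowest terms. Multiply numerator and denominator by a polynomial, nonzero at $0$ and $1$, that makes the denominator stationary at $1$. The numerator is then stationary there too. Both lie in the span, and this defines $W$. The multiplier can also be chosen nonzero at any further prescribed point.

Taking Chebyshev's $h=1+\frac12A_2$ and applying Theorem 3 proves the first assertion.

For the second, we may assume $0<p<1$. Let $\mathcal N(w)=w^2/(1+w)$. Take the discs
$$V_0=\{|w|<11\},\qquad V_1=\{|w-w_*|<\rho\},\qquad w_*=-12-\rho .$$
Outside $V_0$ we have $|\mathcal N(w)-w+1|\le\frac1{10}$. Let $s_0\in(0,\infty)$ be the area of the $\zeta\in S$ whose incoming $\mathcal N$-orbit enters $V_0$. Let $s_1(\rho)$ be the area of those whose orbit enters $V_1$ and never enters $V_0$.

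The function $s_1$ is finite and continuous, and it tends to $0$ as $\rho\to0$. It tends to $\infty$ as $\rho\to\infty$, because $V_1$ increases to the half-plane $\operatorname{Re}w<-12$. Choose $\rho$ with $s_0/(s_0+s_1)=p$. For $n\ge3$ define
$$M_n(w)=\frac{(w/11)^n}{1+(w/11)^n}\Big(\mathcal N(w)+\frac{w_*-\mathcal N(w)}{1+((w-w_*)/\rho)^n}\Big).$$
Then $M_n=O(w^3)$ at $0$ and $M_n=\mathcal N+O(w^{-2})$ at $\infty$. With $x=w/(1+w)$, the function $h=(w-M_n)/x$ satisfies (15) and $h(1)=1$. So $M_n$ is the model map of a method (14).

As $n\to\infty$, the maps $M_n$ converge locally uniformly to $0$ on $V_0\setminus\{-1\}$, to $w_*$ on $V_1$, and to $\mathcal N$ outside the closed discs. Also $M_n-\mathcal N\to0$ uniformly near $\infty$. For large $n$ there is an attracting fixed point near $w_*$, which we keep out of $X_0$ by the choice of multiplier.

By the continuous dependence of Fatou coordinates [15], the normalized maps $\psi_n$ converge to that of $\mathcal N$. The estimates at infinity are uniform in $n$, so the sets $\Sigma$ lie in a common horizontal strip. For almost every $\zeta$, the incoming $\mathcal N$-orbit avoids $-1$ and both circles. It enters $V_0$ first, or enters $V_1$ first, or escapes past both discs. For large $n$, the incoming $M_n$-orbit then tends to $0$, to the other fixed point, or to $\infty$, respectively.

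Dominated convergence gives $(\sigma_0,\sigma_1,\sigma)\to(s_0,s_1,s_0+s_1)$. Both bounds for $p_0$ in Theorem 1 therefore tend to $p$, and it suffices to fix a large $n$. □

## 4. Examples

We verify (A1)–(A3) for four ensembles.

**Example 1 (independent roots).** Let the $\xi_j$ be independent with a common law $\mu$ as in (A1). Then (A1) is the law of large numbers, (A2) follows from the bound on the density, and (A3) is the continuity of translation in $L^1$. For the uniform law on the unit disc, $G$ vanishes only at $0$, so every absolutely continuous $\nu$ is allowed.

**Example 2 (smoothed analysis).** For each $d$, take arbitrary points in the unit disc, possibly repeated. Add to them independent complex Gaussians of a fixed positive variance. Conditions (A2) and (A3) hold as before.

Along any subsequence on which the empirical measures of the original points converge, (A1) holds with $\mu$ a Gaussian convolution. Its transform $G$ is real analytic and not identically zero, so $\{G=0\}$ has area zero. The bounds of Theorem 1 do not depend on the subsequence. Hence they hold uniformly over the original points, for every absolutely continuous $\nu$.

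For the remaining examples, consider a probability density $\varrho(x)\propto|g(x)|^2e^{-A|x-x_0|^2}$, where $g$ is a polynomial. Off the zeros of $g$ we have $|\nabla\varrho|^2/\varrho=\nabla^2\varrho+4A\varrho$. So $\int|\nabla\varrho|^2/\varrho=4A$, and the Cauchy–Schwarz inequality gives
$$\mathrm{TV}\big(\varrho,\varrho(\cdot-v/d)\big)\le|v|\sqrt A/d. \tag{16}$$
Roots are labeled uniformly at random.

**Example 3 (Ginibre ensemble).** Let $f$ be the characteristic polynomial of a $d\times d$ matrix with independent complex Gaussian entries of mean zero and variance $1/d$. Its roots have density proportional to $\prod_{i<j}|\xi_i-\xi_j|^2e^{-d\sum|\xi_j|^2}$. They obey the circular law, and their two-point intensity is at most $(d/\pi)^2$; see [17]. This gives (A1) and (A2). Conditioning on all roots but one and using (16) with $A=d$ gives (A3).

**Example 4 (Kostlan ensemble).** Let $f=\sum_k\binom dk^{1/2}\alpha_kz^k$ with independent standard complex Gaussians $\alpha_k$. Its density is proportional to $\exp(-\|f\|_d^2)$, where $\|\sum c_kz^k\|_d^2=\sum|c_k|^2/\binom dk$. The roots are invariant in law under rotations of the sphere. Condition (A1) holds with the spherical measure [18], for which $G(z)=\bar z/(1+|z|^2)$.

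Write $f=(z-\xi_1)g$. The pair $(\xi_1,g)$ has density proportional to $|g(\xi_1)|^2\exp(-\|(z-\xi_1)g\|_d^2)$. Given $\xi_1=0$, we therefore have $g=\sum_{k\ge1}\binom dk^{1/2}\alpha_kz^{k-1}$ with independent $\alpha_k$. Only the law of $\alpha_1$ changes, and $\mathbb E|\alpha_1|^2=2$, $\ \mathbb E|\alpha_1|^{-2}=1$.

Apply Jensen's formula on the circle of radius $er$ and use the concavity of the logarithm. The conditional expected number of zeros of $g$ in $|z|\le r$ is at most
$$\frac12\log\sum_{k\ge1}\frac1d\binom dk(er)^{2k-2}\le\frac{d-1}2\log(1+e^2r^2)\le\frac{e^2}2\,d\,r^2 .$$
Since chordal distance is at most a constant times Euclidean distance, rotation invariance gives (A2).

Given $g$, the law of $\xi_1$ has the form used in (16), with
$$A=\|g\|_d^2\le(1+|\xi_1|^2)\,\|g\|_{d-1}^2 .$$
The right side is invariant under rotations, so its mean can be computed at $\xi_1=0$. That mean is $\sum_{k\ge1}(d/k)\,\mathbb E|\alpha_k|^2\le d(2+\log d)$. Now (16) gives (A3).

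In Examples 3 and 4, $G$ vanishes only at $0$, so every absolutely continuous starting law is allowed.
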